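# A Short Primal-Dual Proof of Global Optimality in Row-Constrained Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Zhang, Wang, Yu and Gu (2018): under restricted strong convexity and smoothness, every local minimizer of a factorized low-rank problem with row-norm constraints lies within statistical error of the ground truth. The proof derives one matrix inequality from local minimality and tests it against the part of the ground truth that the minimizer misses. It needs no Hessian of the loss and no alignment of the factors, and it covers the whole original parameter range with an explicit constant. It also avoids the second-order condition stated in the original paper, which we show can fail.

## 1. Introduction

Low-rank matrix recovery asks for an estimate of a rank-$r$ matrix $X^*\in\mathbb R^{d_1\times d_2}$ from $n$ measurements, summarized by a sample loss $\mathcal F_n$. The factorization of Burer & Monteiro (2003) leads to the nonconvex problem

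$$\min_{U\in\mathbb R^{d_1\times r},\,V\in\mathbb R^{d_2\times r}}\ \mathcal F_n(UV^\top).$$

One often adds a penalty that balances the two factors, and bounds their row norms to keep the estimate incoherent.

Theorem 3.8 of Zhang et al. (2018) states that all local minimizers of this constrained problem are close to $X^*$ when the restricted condition number of $\mathcal F_n$ is below $18/17$. The row constraints are the difficulty. At a boundary point, a direction of negative curvature may be infeasible, or it may raise the objective to first order. Zhang et al. handle the boundary with their Lemma 3.4, which asserts that the Lagrangian has nonnegative curvature in all inward directions. That assertion can fail under the hypotheses of the theorem (Section 4.2). We prove the theorem using only curves that keep the active rows on the boundary.

### 1.1. Contributions

- We reduce the theorem to three elementary lemmas and one inner product. We use no Procrustes alignment, no inequality comparing distances between factors with distances between their products, and no second-order theory of constrained optimization.
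- The hypotheses are slightly weaker than the original ones. Restricted convexity and smoothness are needed at rank $4r$ instead of $6r$, and the regularization parameter may lie in a larger interval.
- We give a $2\times2$ counterexample to Lemma 3.4 of Zhang et al. (2018). We know of no earlier proof of their theorem that avoids this lemma.

### 1.2. Related Work

The closest work is Zhang et al. (2018), to which the theorem and the use of Lagrange multipliers for the row constraints are due. Our comparison is with the main text of that paper, which calls its optimality lemmas essential to the analysis; we have not consulted its supplement.

Without constraints, the landscape is well understood. Ge et al. (2017) stacked the two factors and examined the curvature towards an aligned copy of the truth. Zhu et al. (2017) treated general well-conditioned losses. Ha et al. (2018) gave a short argument based on rank-one directions attached to the smallest singular value. R. Y. Zhang (2021) obtained sharp thresholds by studying the component of the truth orthogonal to the current factor. We borrow the stacking, the rank-one directions and this last decomposition, and our bound on $\sigma\operatorname{tr}N$ below is a crude relative of R. Y. Zhang's valid inequalities. Recent results for the matrix LASSO are due to McRae & Zhang (2026) and McRae (2026).

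These results do not cover hard row constraints, and constraints can change the answer: R. Y. Zhang (2025) showed that nonnegativity creates spurious local minima for arbitrarily small isometry constants. Projecting a test direction row by row onto tangent spaces of spheres is a known device in synchronization problems (Bandeira et al., 2016; Mei et al., 2017). We take that projection in the metric defined by the current factor, and then rotate $U$ and $V$ in opposite senses. Finally, Lemma A.1 is a version of the standard polarization argument for restricted isometries (Candès, 2008).

### 1.3. Organization and Notation

Section 2 sets up the problem and Section 3 states the theorem. Section 4 recovers the original statement and gives the counterexample. Section 5 concludes. The complete proof is in Appendices A and B.

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $d=d_1+d_2$ and $J=\operatorname{diag}(I_{d_1},-I_{d_2})$. For a symmetric $d\times d$ matrix $K$, let $K_{12}$ be its upper right $d_1\times d_2$ block, so that $\|K_{12}\|_F\le\|K\|_F/\sqrt2$. The symmetric bilinear form $[K,K']=\langle K,JK'J\rangle$ satisfies

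$$[K,K]=\|K\|_F^2-4\|K_{12}\|_F^2,\qquad [AA^\top,BB^\top]=\|A^\top JB\|_F^2\ge0. \tag{1.1}$$

## 2. The Constrained Nonconvex Problem

Let $X^*=\overline U\Sigma\overline V^\top$ be a compact singular value decomposition, and put $Z^*=[\overline U\Sigma^{1/2};\overline V\Sigma^{1/2}]$. Then $Z^{*\top}JZ^*=0$. For $Z=[U;V]\in\mathbb R^{d\times r}$ with rows $z_i^\top$, consider

$$\min_Z\ \mathcal G(Z)=\mathcal F_n(UV^\top)+\frac\gamma4\|U^\top U-V^\top V\|_F^2\quad\text{subject to}\quad\|z_i\|_2^2\le\alpha^2\ \text{ for all } i. \tag{2.1}$$

As in Zhang et al. (2018), the loss is differentiable and $\alpha>0$ is large enough for $Z^*$ to be feasible.

## 3. Results for the Generic Problem

**Definition 3.1.** A feasible $Z$ is a *local minimizer* of (2.1) if $\mathcal G(Z')\ge\mathcal G(Z)$ for all feasible $Z'$ near $Z$. Row $i$ is *active* if $\|z_i\|_2=\alpha$.

**Condition 3.2** (Restricted Strong Convexity and Smoothness). There are constants $0<\mu\le L$ such that, for all $B,B'$ of rank at most $4r$,

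$$\frac\mu2\|B-B'\|_F^2\le\mathcal F_n(B)-\mathcal F_n(B')-\langle\nabla\mathcal F_n(B'),B-B'\rangle\le\frac L2\|B-B'\|_F^2 .$$

**Theorem 3.3.** Suppose Condition 3.2 holds with $L/\mu\le18/17$. Let $c=(\mu+L)/2$ and $0.45c\le\gamma\le0.55c$. Then every local minimizer $Z=[U;V]$ of (2.1) satisfies

$$\|UV^\top-X^*\|_F\le\frac{400\sqrt{2r}}{c}\,\|\nabla\mathcal F_n(X^*)\|_2 .$$

**Remark 3.4.** The statement is deterministic. Any number of rows may be active, $Z$ may be rank deficient, and $X^*$ may be arbitrarily ill-conditioned. If $\nabla\mathcal F_n(X^*)=0$, every local minimizer recovers $X^*$ exactly. The constant has not been optimized.

## 4. Implications and a Specific Example

### 4.1. The Original Statement

The following corollary is Theorem 3.8 of Zhang et al. (2018), with an explicit $\Gamma$.

**Corollary 4.1.** Suppose the inequalities of Condition 3.2 hold at rank $6r$, and $\|\nabla\mathcal F_n(X^*)\|_2\le\epsilon(n,\delta)$ with probability at least $1-\delta$. Suppose also that $L/\mu\in(1,18/17)$ and

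$$\mu-L/2\le\gamma<\min\{(22\mu-19L)/4,\ (3L-2\mu)/2\}.$$

Then, with probability at least $1-\delta$, all local minimizers of (2.1) satisfy

$$\|UV^\top-X^*\|_F^2\le\Gamma r\epsilon^2(n,\delta),\qquad \Gamma=\frac{1.28\times10^6}{(\mu+L)^2}.$$

*Proof.* Write $\mu=c(1-\rho)$ and $L=c(1+\rho)$, so that $\rho<1/35$. The condition on $\gamma$ becomes

$$1-3\rho\le2\gamma/c<\min\{(3-41\rho)/2,\ 1+5\rho\}.$$

The left side exceeds $0.9$. The minimum is at most $1.1$, by its second entry if $\rho\le1/50$ and by its first otherwise. So Theorem 3.3 applies. ∎

### 4.2. Curvature in Inward Directions

Let $\mathcal L=\mathcal G+\sum_i\lambda_i(\|z_i\|_2^2-\alpha^2)$ be the Lagrangian. Lemma 3.4 of Zhang et al. (2018) asserts that, at a local minimizer with its multipliers, $\mathcal L$ has nonnegative second derivative along every $\Delta$ with $(\Delta Z^\top)_{ii}\le0$ for all active $i$.

**Example 4.2.** Take $d_1=d_2=2$, $r=\alpha=1$, $\gamma=1/2$, $X^*=e_1e_1^\top$ and

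$$\mathcal F_n(X)=\frac12\left\|X-\begin{pmatrix}6&-3\\-3&6\end{pmatrix}\right\|_F^2 .$$

The hypotheses of Corollary 4.1 hold with $\mu=1$, $L=1.01$ and $\epsilon=\|\nabla\mathcal F_n(X^*)\|_2$. The feasible set is $[-1,1]^4$. At the corner $Z=(1,1,1,1)^\top$, all four partial derivatives of $\mathcal G$ equal $-1$. Hence $Z$ is a strict local minimizer, with independent constraint gradients and multipliers $\lambda_i=1/2$.

Along the inward direction $\Delta=Z^*-Z=(0,-1,0,-1)^\top$, the change in $\mathcal G$ at step $s$ is $2s-2s^2+O(s^3)$. The constraint terms change by $-2s+s^2$. So $\mathcal L$ changes by $-s^2+O(s^3)$, and the assertion fails.

## 5. Conclusions and Future Work

The main theorem of Zhang et al. (2018) holds as stated, and it follows from the first-order conditions and one explicit family of boundary curves. The largest admissible value of $L/\mu$ under row constraints remains to be determined. We make no claim about the matrix completion corollaries of that paper. They need a separate argument, since a loss that ignores an entry cannot satisfy Condition 3.2 on all low-rank matrices.

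## A. Proof of Theorem 3.3

Suppose a local minimizer $Z$ violates the bound. Let $X=UV^\top$ and $\tau=2\|X-X^*\|_F>0$. Replace the loss by $F(B)=\mathcal F_n(\tau B)/(c\tau^2)$, divide $Z,Z^*,\alpha$ by $\sqrt\tau$, and divide $\mu,L,\gamma$ by $c$. This only rescales the problem, so we may assume

$$\|X-X^*\|_F=\tfrac12,\qquad\sqrt{2r}\,\|\nabla F(X^*)\|_2\le\tfrac1{800},\qquad\tfrac{34}{35}\le\mu\le L\le\tfrac{36}{35},\qquad g:=2\gamma\in[0.9,1.1].$$

**Stationarity.** Put

$$M=ZZ^\top,\qquad M^*=Z^*Z^{*\top},\qquad E=M-M^*,\qquad R=2\begin{pmatrix}0&\nabla F(X)\\ \nabla F(X)^\top&0\end{pmatrix}.$$

Then $4\mathcal G(Z)=4F(M_{12})+\frac g2[M,M]$, whose gradient in $Z$ is $2(R+gJMJ)Z$. Each row of $Z$ ranges over its own ball. So row $i$ of this gradient is a nonpositive multiple of $z_i^\top$ if $i$ is active, and is zero otherwise. That is, there is a diagonal $\Lambda\succeq0$, supported on the active rows, with

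$$SZ=0,\qquad S:=R+gJMJ+\Lambda. \tag{A.1}$$

**The missed part of the truth.** Let $P$ be the orthogonal projector onto the column space of $Z$, and let $P^\perp=I-P$. Define

$$N=P^\perp M^*P^\perp\succeq0,\qquad T=E+N=E-P^\perp EP^\perp .$$

Then $\operatorname{rank}N\le r$, $\operatorname{rank}T\le2r$ and $\langle T,N\rangle=0$. Since $S=P^\perp SP^\perp$, we also have $\langle S,T\rangle=0$.

Let $\sigma\ge0$ be the smallest eigenvalue of $Z^\top Z$, with unit eigenvector $q$. If $\sigma>0$, let $y=Zq/\sqrt\sigma$, a unit vector, and put $\theta_i=y_i^2/P_{ii}$ for active $i$. Here $P_{ii}>0$ because $z_i\ne0$. In all other cases put $\theta_i=0$. Let $\Theta=\operatorname{diag}(\theta_i)$.

The following three lemmas use, in turn, the conditioning of the loss, stationarity, and local minimality.

**Lemma A.1.** For every symmetric $K$ of rank at most $2r$,

$$|\langle R-(E-JEJ),K\rangle|\le\|K_{12}\|_F/16. \tag{A.2}$$

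Consequently $\langle R,E\rangle\ge\frac{31}{32}$, $\ \|R\|_2\le\frac{33}{32}$ and $\langle R^2,N\rangle\le1.51\|N\|_F$.

**Lemma A.2.** We have $\|N\|_F\le1.001$ and

$$\langle R,N\rangle\le-0.96,\quad\langle\Theta,N\rangle\le0.05,\quad\langle\Lambda,N\rangle\le0.001,\quad[M,N]\le0.003,\quad\sigma\operatorname{tr}N\le0.052 .$$

**Lemma A.3.** We have

$$R+\tfrac15R^2+7\Theta+2\Lambda+3JMJ+5\sigma I\succeq0 .$$

Take the inner product of the last matrix with $N\succeq0$. Bounding its six terms in order by Lemmas A.1 and A.2 gives

$$0\le-0.96+0.31+0.35+0.002+0.009+0.26<0 .$$

This contradiction proves the theorem. ∎

## B. Proofs of the Lemmas

### B.1. Proof of Lemma A.1

Let $\phi(B)=F(B)-\frac12\|B\|_F^2$ and $D(B,B')=\phi(B)-\phi(B')-\langle\nabla\phi(B'),B-B'\rangle$. Condition 3.2 gives $|D(B,B')|\le\|B-B'\|_F^2/70$ at rank $4r$.

The left side of (A.2) equals $4|\langle\nabla F(X)-(X-X^*),K_{12}\rangle|$, so by homogeneity we may assume $\|K_{12}\|_F=\frac12$. The function $B\mapsto D(B,X^*)-D(B,X)$ is affine, with gradient $\nabla\phi(X)-\nabla\phi(X^*)$. Evaluate it at the two matrices $(X+X^*\pm K_{12})/2$, which have rank at most $4r$, and subtract. The parallelogram law gives

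$$|\langle\nabla F(X)-\nabla F(X^*)-(X-X^*),K_{12}\rangle|\le\frac{\|X-X^*\|_F^2+\|K_{12}\|_F^2}{70}=\frac{\|K_{12}\|_F}{70}.$$

Also $|\langle\nabla F(X^*),K_{12}\rangle|\le\sqrt{2r}\,\|\nabla F(X^*)\|_2\|K_{12}\|_F\le\|K_{12}\|_F/800$. Since $\frac1{70}+\frac1{800}<\frac1{64}$, inequality (A.2) follows.

Taking $K=E$ gives $\langle R,E\rangle\ge1-\frac1{32}$. Inequality (A.2) also gives $|\langle R,K\rangle|\le\frac{33}{16}\|K_{12}\|_F$. For $K=vv^\top$ with $v$ a unit vector we have $\|K_{12}\|_F\le\frac12$, so $\|R\|_2\le\frac{33}{32}$. For $K=(RN+NR)/2$ we get $\langle R^2,N\rangle\le\frac{33}{16\sqrt2}\|R\|_2\|N\|_F\le1.51\|N\|_F$. ∎

### B.2. Proof of Lemma A.2

Feasibility of $Z^*$ gives $E_{ii}\ge0$ on active rows. Hence

$$0\le\langle\Lambda,N\rangle\le\langle\Lambda,T\rangle,\qquad\langle\Theta,N\rangle\le\langle\Theta,T\rangle. \tag{B.1}$$

Let $t=\|T\|_F$ and $\nu=[M^*,M+N]$. By (1.1), all brackets among $M,N,M^*$ are nonnegative, and $[M^*,M^*]=0$. Since $M+N=T+M^*$, we get $[M^*,T]=\nu\ge0$ and $[M+N,M+N]=[T,T]+2\nu\le t^2+2\nu$. Therefore

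$$[M,M]+2[M,N]\le t^2+2\nu,\qquad-\nu\le[M,T]\le t^2+2\nu. \tag{B.2}$$

Now expand $\langle S,T\rangle=0$. We have $\langle E-JEJ,T\rangle=t^2+\nu-[M,T]$, so (A.2), (B.1) and (B.2) give

$$0.045\,t\ \ge\ t^2+\nu+(g-1)[M,T]+\langle\Lambda,T\rangle\ \ge\ 0.9t^2+0.8\nu+\langle\Lambda,N\rangle .$$

Thus $t\le0.05$. Since $0.045t-0.9t^2<0.0006$, both $\nu$ and $\langle\Lambda,N\rangle$ are at most $0.001$. Then (B.2) gives $[M,N]\le0.003$. Moreover,

$$\|N\|_F^2=\|E\|_F^2-t^2=1+[E,E]-t^2\le1+[M,M]-t^2\le1+2\nu\le1.001^2,$$

$$\langle R,N\rangle=\langle R,T\rangle-\langle R,E\rangle=-g[M,T]-\langle\Lambda,T\rangle-\langle R,E\rangle\le1.1\nu-\tfrac{31}{32}\le-0.96 .$$

To bound $\langle\Theta,N\rangle$, we may assume $\sigma>0$. Put

$$p=\|\Theta P\|_F^2=\sum_i\theta_i^2P_{ii}=y^\top\Theta y\le\|P\Theta P\|_F .$$

Then $\|\Theta-P^\perp\Theta P^\perp\|_F^2=2\|\Theta P\|_F^2-\|P\Theta P\|_F^2\le2p-p^2\le1$. As $P^\perp TP^\perp=0$, (B.1) and Cauchy–Schwarz give $\langle\Theta,N\rangle\le t\le0.05$.

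Finally, write $Z^*=ZA+W$ with $W=P^\perp Z^*$ and $A\in\mathbb R^{r\times r}$. Then

$$N=WW^\top,\qquad PTP=Z(I-AA^\top)Z^\top,\qquad PTP^\perp=-ZAW^\top .$$

Because $A$ is square, $\|I-A^\top A\|_F=\|I-AA^\top\|_F$. Using $Z^\top Z\succeq\sigma I$, we obtain

$$\begin{aligned}\sigma\operatorname{tr}N&=\sigma\langle I-A^\top A,W^\top W\rangle+\sigma\|AW^\top\|_F^2\\&\le\|PTP\|_F\|N\|_F+\|PTP^\perp\|_F^2\le1.001\,t+t^2/2\le0.052 .\qquad∎\end{aligned}$$

### B.3. Proof of Lemma A.3

**Boundary curves.** Call $\Delta\in\mathbb R^{d\times r}$ *tangent* if its $i$th row is orthogonal to $z_i$ for each active $i$. For such $\Delta$, rescale those rows of $Z+s\Delta$ to length $\alpha$. For small $s$ this gives a feasible point $Z_s=Z+s\Delta+O(s^2)$, and $K=Z_sZ_s^\top-M$ satisfies $\langle\Lambda,K\rangle=0$. Local minimality and restricted smoothness give

$$0\le4\mathcal G(Z_s)-4\mathcal G(Z)\le\langle S,K\rangle+2L\|K_{12}\|_F^2+\tfrac g2[K,K]\le\langle S,K\rangle+0.6\|K\|_F^2 .$$

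The last step uses (1.1) and $\max\{g/2,\,L-g/2\}\le0.6$. By (A.1), $\langle S,K\rangle=s^2\langle S,\Delta\Delta^\top\rangle+O(s^3)$. Also $\|K\|_F\le2|s|\|\Delta Z^\top\|_F+O(s^2)$. Dividing by $s^2$, letting $s\to0$ and using $g\le2.4$, we find

$$0\le\langle R+\Lambda,\Delta\Delta^\top\rangle+2.4\left(\|\Delta Z^\top\|_F^2+\|Z^\top J\Delta\|_F^2\right). \tag{B.3}$$

**The direction.** Fix $w\in\mathbb R^d$. We correct $wq^\top$ to make it tangent. If $\sigma>0$ and $i$ is active, put

$$h_i=\frac{z_i^\top q}{P_{ii}}\,(Z^\top Z)^{-1}z_i ,$$

and otherwise put $h_i=0$. Then $z_i^\top(q-h_i)=0$ for all active $i$; when $\sigma=0$, this holds because $Zq=0$. Direct substitution gives $\|Zh_i\|_2^2=\langle Zh_i,Zq\rangle=\sigma\theta_i$, so $\|Z(q-h_i)\|_2^2=\sigma(1-\theta_i)$. Hence $\|h_i\|_2^2\le\theta_i$ and $\|q-h_i\|_2\le1$, by $Z^\top Z\succeq\sigma I$ if $\sigma>0$ and trivially if $\sigma=0$.

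Let $H$ have rows $w_ih_i^\top$. Then $\Delta_1=wq^\top-H$ is tangent, and

$$\|H\|_F^2\le w^\top\Theta w,\qquad\langle\Lambda,\Delta_1\Delta_1^\top\rangle\le w^\top\Lambda w,\qquad\|\Delta_1Z^\top\|_F^2\le\sigma\|w\|_2^2. \tag{B.4}$$

Let $Y=JZ\Omega$ be the orthogonal projection of $H$ onto the subspace $\{JZ\Omega:\Omega^\top=-\Omega\}$. These directions rotate $U$ and $V$ in opposite senses, and they are tangent because $z_i^\top\Omega z_i=0$. By orthogonality, $Z^\top J(H-Y)$ is symmetric and $\|H-Y\|_F^2+\|Y\|_F^2=\|H\|_F^2$. We apply (B.3) to

$$\Delta=\Delta_1+Y=wq^\top-(H-Y).$$

**The first term of (B.3).** The matrices $Y$ and $Z\Omega$ have the same row norms, and $SZ\Omega=0$. Since $JMJ\succeq0$,

$$\langle\Lambda,YY^\top\rangle=-\langle R+gJMJ,\,Z\Omega\Omega^\top Z^\top\rangle\le\|R\|_2\|Y\|_F^2 .$$

Use the first expression for $\Delta$ with $\Lambda$, and the second with $R$, together with $2ab\le a^2/5+5b^2$:

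$$\begin{aligned}\langle\Lambda,\Delta\Delta^\top\rangle&\le2w^\top\Lambda w+2\|R\|_2\|Y\|_F^2,\\ \langle R,\Delta\Delta^\top\rangle&\le w^\top Rw+\tfrac15\|Rw\|_2^2+(5+\|R\|_2)\|H-Y\|_F^2 .\end{aligned}$$

By $\|R\|_2\le2$ and (B.4), their sum is at most $w^\top(R+\frac15R^2+7\Theta+2\Lambda)w$.

**The second term of (B.3).** Put $C=Z^\top J\Delta$. We have the identity

$$2\|\Delta Z^\top\|_F^2+2\|C\|_F^2=\|J\Delta Z^\top+Z\Delta^\top J\|_F^2+\|C-C^\top\|_F^2,$$

since the cross terms on the right are $\pm2\operatorname{tr}(C^2)$ and cancel. In the first norm on the right, $Y$ contributes $Z(\Omega+\Omega^\top)Z^\top=0$, so that term is at most $4\sigma\|w\|_2^2$ by (B.4). In the second, the symmetry of $Z^\top J(H-Y)$ gives $C-C^\top=aq^\top-qa^\top$ with $a=Z^\top Jw$. That term is therefore at most $2\|a\|_2^2=2w^\top JMJw$. Hence the second term of (B.3) is at most $w^\top(5\sigma I+3JMJ)w$.

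Adding the two estimates in (B.3) proves the lemma, since $w$ was arbitrary. ∎
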